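# A Computational Separation between Indirect and Direct Gradient Quantization under the Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic gradient (SG) of a layer is a product of forward and backward signals, and sparse signals have been observed to compress better than their product. Information theory cannot explain this, because an unrestricted encoder can find suitable signals from the SG alone. We show that computational complexity can. We consider an $n\times n$ layer and i.i.d. samples with sparse signed signals and a random scale. The compressor sees the SG to inverse-polynomial accuracy, and the scale law has enough mass near zero for that accuracy. Assume the planted clique conjecture for polynomial-size circuits. If the batch size exceeds by a polynomial factor the sizes at which the SG stops being sparse and stops being low-rank, then every efficient compressor of the SG needs $\Omega(n^2)$ bits for small constant relative error. Quantizing the signals can take as few as $n^{3/2+\varepsilon}$ bits. If the scale also has a power-law tail of index between 2 and 4, the best efficient distortion at $R$ bits per entry is exactly $2^{-2R}$, as for white Gaussian noise. We also prove unconditionally that, on every batch, an efficient compressor of the SG matches the constant-error guarantee of signal quantization with $O(\sqrt n)$ times as many bits.

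## 1 Introduction

Workers in distributed training must communicate their stochastic gradients, and for large models this can dominate the cost of an iteration. Most remedies first compute the SG and then compress it. Three families of such *direct* methods are common:

1. *Quantization* represents each entry with a few bits (Alistarh et al. 2017).
2. *Sparsification* keeps a small set of entries (Alistarh et al. 2018).
3. *Low-rank approximation* keeps a few singular directions (Wang et al. 2018; Vogels, Karimireddy, and Jaggi 2019).

Abdi and Fekri (2020) proposed *indirect* SG quantization (ISGQ), in which the worker quantizes the forward and backward signals and the receiver multiplies them. Unquantized factors had been transmitted earlier by Xie et al. (2016). Abdi and Fekri found empirically that the signals are sparser than the SG and have lower entropy. This leaves open whether the advantage is inherent, or whether a better direct compressor could remove it.

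**Contribution.** We answer this question for a class of i.i.d. mini-batches with sparse signals. Without limits on computation, direct compression loses nothing (Lemma 1). With polynomial resources the answer changes (Theorem 2). Assume the planted clique conjecture, inverse-polynomial accuracy of the SG, and a per-sample scale with enough mass near zero. Then, apart from a boundary case, efficient direct compression reaches vanishing error with $o(n^2)$ bits *if and only if the SG is sparse or has low rank*. ISGQ does so in a strictly larger region. For heavy-tailed scales we determine the efficient distortion-rate function in the remaining part of that region exactly. The gain of ISGQ can be $n^{1/2-\varepsilon}$, and at constant error the exponent $1/2$ is the largest possible (Theorem 5).

Existing limits for gradient compression (Albasyoni et al. 2020) and quantized matrix products (Ordentlich and Polyanskiy 2024; Ang, Kim, and Pilanci 2026) do not restrict running time, so they cannot give this separation. It is classical that pseudorandom sources resist efficient compression (Yao 1982; Barak, Shaltiel, and Wigderson 2003), and pseudorandom matrices with hidden structure have been designed for fast multiplication (Vaikuntanathan and Zamir 2025). Our source is a plain sum of i.i.d. outer products, and we do not need it to be pseudorandom. Algorithms for factoring random sparse products are known in other models and regimes (Neyshabur and Panigrahy 2013; Chen et al. 2021). Our lower bound applies to every message format, whether or not it describes a factorization.

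Our proof builds on planted clique reductions for a single sparse component in noise (Berthet and Rigollet 2013; Ma and Wu 2015; Brennan, Bresler, and Huleihel 2018). Spreading the planted vector by a design matrix follows Brennan and Bresler (2020). The use of a noise operator to show that efficient tests act like low-degree polynomials is due to Nagda and Raghavendra (2025), and amplification of small planted clique advantages appears in Hirahara and Shimizu (2024). Lemma 3 is a Gaussian version of these ideas, which we prove in full. The new step is to exchange samples for white noise while preserving higher moments, and to repeat the exchange across scales so that the batch supplies the noise that hides it.

## 2 Problem Statement and Motivation

Consider a layer with weights $\boldsymbol W\in\mathbb R^{n\times n}$ and a batch with forward signals $\boldsymbol x_k$ and backward signals $\boldsymbol\delta_k$. Omitting the factor $1/L$, the SG is

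$$\boldsymbol G=\boldsymbol\Delta\boldsymbol X^{\mathsf T}=\sum_{k=1}^L\boldsymbol\delta_k\boldsymbol x_k^{\mathsf T}.$$

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\boldsymbol Z$ for an independent $n\times n$ standard Gaussian matrix. Let $S$ be the total number of nonzero entries of $\boldsymbol\Delta$ and $\boldsymbol X$, and let

$$V=\sum_k\|\boldsymbol\delta_k\|^2\|\boldsymbol x_k\|^2 .$$

For independent samples, $\mathbb EV$ bounds the sampling variance of $\boldsymbol G$. Scale factors are rounded up to powers of two and charged one word of $O(\log n)$ bits.

**Signal Model.** Fix $\sigma\in(0,1)$ and $\ell>0$ with $\ell+\sigma<2$. Put $s=n^\sigma$, $p=s/n$ and $L=\lfloor n^\ell\rfloor$. A *sparse signal* is a sum of $\mathrm{Poisson}(s)$ vectors $\pm\boldsymbol e_i$ with independent uniform signs and positions. Equivalently, its entries are independent differences of two independent $\mathrm{Poisson}(p/2)$ variables. We take

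$$\boldsymbol\delta_k=\theta_k\boldsymbol u_k,\qquad \boldsymbol x_k=\boldsymbol v_k,$$

where $\boldsymbol u_k,\boldsymbol v_k$ are sparse signals and all variables are independent. The scales $\theta_k>0$ have a fixed density $h$ with finite second moment. They model the variation of the loss gradient between samples. Each entry of $\boldsymbol G$ has variance $\nu=Lp^2\,\mathbb E\theta^2$.

**Direct Schemes.** Fix $b>0$ and let $\eta=n^{-b}\sqrt\nu$. A direct scheme sees only a matrix $\boldsymbol Y$, given by one of two models:

- *Noisy:* $\boldsymbol Y=\boldsymbol G+\eta\boldsymbol Z$.
- *Rounded:* $\boldsymbol Y$ is $\boldsymbol G$ rounded entrywise to the nearest multiple of $\eta$, with no added noise.

The encoder maps $\boldsymbol Y$ to a message of bounded length, and the decoder outputs $\widehat{\boldsymbol G}$. They may share randomness. The scheme is *efficient* if both are randomized circuits of polynomial size. The circuits may depend on the model, so learned compressors are included. A scheme *attains distortion* $D$ if, for every $\varepsilon>0$, the inequality $\|\widehat{\boldsymbol G}-\boldsymbol G\|^2\le(D+\varepsilon)\|\boldsymbol G\|^2$ holds with probability tending to one.

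The first part of the next lemma is the dithered ISGQ of Abdi and Fekri, applied to the nonzero entries only.

**Lemma 1.** *For every batch and $\varepsilon\in(0,1]$, ISGQ with $O(S\log(n/\varepsilon))$ bits gives an unbiased estimate of $\boldsymbol G$ with variance at most $\varepsilon V$. In the signal model:*

- *$V/(\nu n^2)$ and $\|\boldsymbol G\|^2/(\nu n^2)$ tend to $1$ in probability.*
- *ISGQ attains distortion $0$ with $O(Ls\log n)=o(n^2)$ bits.*
- *A direct scheme with an unrestricted encoder does the same.*

Hence, *in this model any advantage of the signals over the SG must come from the cost of finding them again.*

## 3 Direct versus Indirect SG Quantization

### Limits of Efficient Direct Quantization

We use the planted clique conjecture, which goes back to Jerrum (1992), in its form for circuits.

**Conjecture (PC).** Let $\varepsilon>0$ and $k(N)\le N^{1/2-\varepsilon}$. Consider testing the random graph $G(N,1/2)$ against the same graph with a clique planted on $k(N)$ uniformly random vertices. For every polynomial-size family of randomized circuits, the sum of the two error probabilities has a positive lower limit.

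We consider two conditions on the scale density, for some constant $c_0>0$.

- **A1.** $h(\theta)\ge c_0\theta^{\beta-1}$ on $(0,1]$, where $\beta>0$.
- **A2.** $h(\theta)\ge c_0\theta^{-1-\alpha}$ on $[1,\infty)$, for some $\alpha\in(2,4)$.

The SG has rank at most $L$ and, with high probability, $O(Ls^2)$ nonzero entries. Its distance from being low-rank or sparse is measured by

$$\kappa=\min\{\ell-1,\ \ell+2\sigma-2\}.$$

**Theorem 2.** *In the signal model, the following hold.*

- P1. *If $\kappa<0$, an efficient direct scheme attains distortion $0$ with $o(n^2)$ bits.*
- P2. *Let $\kappa>0$ and assume PC. Assume A1 with $\beta\le\kappa/(2b)$ in the noisy model, or with $\beta\le\kappa/(2b+6)$ in the rounded model. Then there is $c>0$ such that, for every $R>0$ and $D<c\,2^{-2R}$, every efficient direct scheme with at most $Rn^2$ bits satisfies*
$$\mathbb P\big(\|\widehat{\boldsymbol G}-\boldsymbol G\|^2\le D\|\boldsymbol G\|^2\big)\to0 .$$
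- P3. *If A2 holds in addition to the assumptions of P2, one can take $c=1$. The infimum of the distortions attained by efficient direct schemes with at most $Rn^2$ bits is then exactly $2^{-2R}$.*

**Remark 1.** In the noisy model with $b=\kappa/2$, P2 covers uniform scales on $[0,1]$ and folded normal scales, and P3 covers the folded Student law with three degrees of freedom. A density proportional to $1/(\theta\ln^2(e/\theta))$ on $(0,1]$ and to $\theta^{-4}$ on $(1,\infty)$ satisfies A2, and satisfies A1 for every $\beta$. For this law, P3 holds in both models for every $b$. The theorem does not cover an encoder that receives $\boldsymbol G$ exactly.

The proof constructs a second random matrix that efficient algorithms cannot distinguish from the observed SG of a Poisson-sized batch, but that contains a large white Gaussian component. It rests on two lemmas.

A *test* is the acceptance probability $f:\mathbb R^{n\times n}\to[0,1]$ of a randomized circuit. The first lemma says that the response of a test to one weak sample is almost a polynomial in the scale of that sample.

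**Lemma 3.** *Assume PC. Fix $0<\gamma<\min\{\sigma,1/2\}$ and $q>0$, and put*
$$a_0=n^{-\gamma}\min\{1,\sqrt n/s\}.$$
*There is an integer $d\ge2$ such that the following holds for every $C$ and all large $n$. Let $f$ be a test of size at most $n^C$, and let $\varphi(a)=\mathbb Ef(\boldsymbol Z+a\boldsymbol u\boldsymbol v^{\mathsf T})$ for independent sparse signals $\boldsymbol u,\boldsymbol v$. Then some even polynomial $Q$ of degree at most $2d$ satisfies*
$$\sup_{|a|\le a_0}|\varphi(a)-Q(a)|\le n^{-q},\qquad|\varphi''(0)-Q''(0)|\le n^{-q}.$$

Consequently a test is sensitive to only finitely many moments of the weak scales, and the second moment can be supplied by Gaussian noise. For a finite measure $\lambda$ on $(0,\infty)$, let $\{\theta_i\}$ be a Poisson process of intensity $\lambda$, and define

$$\boldsymbol Y(\lambda,\tau)=\tau\boldsymbol Z+\sum_i\theta_i\boldsymbol u_i\boldsymbol v_i^{\mathsf T}.$$

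For a signed measure $\omega$, write $m_j(\omega)=\int\theta^{2j}\,d\omega$, and let $\|\omega\|$ be its total variation.

**Lemma 4.** *In the setting of Lemma 3, let $n^{-C}\le\tau\le n^C$. Let $\omega$ be a signed measure on $(0,a_0\tau]$ with*
$$\lambda-\omega\ge0,\qquad m_1(\omega)\ge0,\qquad m_2(\omega)=\dots=m_d(\omega)=0 .$$
*Put $\tau'^2=\tau^2+p^2m_1(\omega)$. For all large $n$, uniformly in $\lambda,\omega,\tau$, every test $f$ of size at most $n^C$ satisfies*
$$\big|\mathbb Ef(\boldsymbol Y(\lambda,\tau))-\mathbb Ef(\boldsymbol Y(\lambda-\omega,\tau'))\big|\le3\|\omega\|\,n^{-q}.$$

At first the available noise is tiny, and Lemma 4 applies only to the weakest samples. When $\kappa>0$, exchanging some of them creates enough noise to hide stronger samples. After $O(\log n)$ exchanges, a constant fraction of the energy is white noise. Under A2, one further exchange converts almost all the rest.

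**Rate-Distortion Analysis.** Under the assumptions of P2, an efficient direct scheme needs $\Omega(n^2)$ bits for any fixed distortion below $c$. ISGQ needs $O(n^{\ell+\sigma}\log n)$. Taking $\sigma=1/2$ and $\ell=1+\varepsilon$ gives a ratio of $\Omega(n^{1/2-\varepsilon}/\log n)$.

### The Largest Possible Gain

The next result needs neither the signal model nor a complexity assumption. It combines a sparse plus low-rank decomposition (Chandrasekaran et al. 2011) with atomic sampling (Wang et al. 2018).

**Theorem 5.** *There is a polynomial-time scheme that receives only $\boldsymbol G$, $S$ and $\varepsilon\in(0,1]$, and sends $O(\varepsilon^{-1}\sqrt n\,S\log n)$ bits. Its estimate of $\boldsymbol G$ is unbiased. For every factorization of $\boldsymbol G$ with at most $S$ nonzero entries, the variance is at most $\varepsilon V$.*

For constant $\varepsilon$, this is the guarantee of Lemma 1 with $O(\sqrt n)$ times its bit budget. So no other family of batches can raise the exponent $1/2$ in this comparison. All proofs are in the supplementary document.

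## 4 Application to Distributed Training

A training protocol may use many rounds and error feedback. These do not avoid the lower bound. Let a worker hold samples with linear losses, and let the server minimize

$$\mathcal L(\boldsymbol W)=\sum_k\boldsymbol\delta_k^{\mathsf T}\boldsymbol W\boldsymbol x_k+\tfrac12\|\boldsymbol W\|^2 .$$

The gradient of the data term is $\boldsymbol G$ at every $\boldsymbol W$. Call a protocol *direct* if the worker accesses its data only through $\boldsymbol Y$.

**Corollary 6.** *Under the assumptions of P3, the following hold for every fixed $D<1$, with probability tending to one.*

- *An efficient direct protocol in which the worker sends $o(n^2)$ bits in total, over any number of rounds, ends with $\mathcal L(\boldsymbol W)-\min\mathcal L>D\,(\mathcal L(\boldsymbol 0)-\min\mathcal L)$. One ISGQ message of $O(Ls\log n)$ bits reduces this gap to a vanishing fraction.*
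- *An efficient algorithm given $\boldsymbol Y$ fails to find $\boldsymbol\Delta',\boldsymbol X'$ with $o(n^2/\log n)$ nonzero entries, of $O(\log n)$ bits each, such that $\|\boldsymbol\Delta'\boldsymbol X'^{\mathsf T}-\boldsymbol G\|^2\le D\|\boldsymbol G\|^2$.*

The second statement also concerns gradient inversion. Attacks such as that of Dimitrov et al. (2024) recover a batch by combining sparsity of the signals with low rank of the SG. Under the assumptions of P3, even an approximate sparse factorization is out of reach.

## 5 Conclusion

Under the planted clique conjecture and our conditions on the signals, access to the factors of a gradient saves a polynomial factor in communication over every efficient direct compressor. The saving occurs when the signals are sparse but their product is neither sparse nor of low rank.

The results are asymptotic and use independent, symmetric signals. We leave open the boundary $\kappa=0$, exact access to $\boldsymbol G$, and whether $c=1$ also holds for light-tailed scales.

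## References

Abdi, A., and Fekri, F. 2020. Indirect stochastic gradient quantization and its application in distributed deep learning. In *AAAI*.

Albasyoni, A.; Safaryan, M.; Condat, L.; and Richtárik, P. 2020. Optimal gradient compression for distributed and federated learning. *arXiv:2010.03246*.

Alistarh, D.; Grubic, D.; Li, J.; Tomioka, R.; and Vojnovic, M. 2017. QSGD: Communication-efficient SGD via gradient quantization and encoding. In *NeurIPS*.

Alistarh, D.; Hoefler, T.; Johansson, M.; Konstantinov, N.; Khirirat, S.; and Renggli, C. 2018. The convergence of sparsified gradient methods. In *NeurIPS*.

Ang, C.; Kim, S.; and Pilanci, M. 2026. Optimal scalar quantization for matrix multiplication: Closed-form density and phase transition. *arXiv:2603.19559*.

Barak, B.; Shaltiel, R.; and Wigderson, A. 2003. Computational analogues of entropy. In *RANDOM*.

Berthet, Q., and Rigollet, P. 2013. Complexity theoretic lower bounds for sparse principal component detection. In *COLT*.

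Borell, C. 1982. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* 180.

Brennan, M., and Bresler, G. 2020. Reducibility and statistical-computational gaps from secret leakage. In *COLT*.

Brennan, M.; Bresler, G.; and Huleihel, W. 2018. Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*.

Chandrasekaran, V.; Sanghavi, S.; Parrilo, P.; and Willsky, A. 2011. Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization* 21.

Chen, S.; Song, Z.; Tao, R.; and Zhang, R. 2021. Symmetric sparse Boolean matrix factorization and applications. *arXiv:2102.01570*.

Dimitrov, D. I.; Baader, M.; Müller, M. N.; and Vechev, M. 2024. SPEAR: Exact gradient inversion of batches in federated learning. In *NeurIPS*.

Hirahara, S., and Shimizu, N. 2024. Planted clique conjectures are equivalent. In *STOC*.

Jerrum, M. 1992. Large cliques elude the Metropolis process. *Random Structures & Algorithms* 3.

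Ma, Z., and Wu, Y. 2015. Computational barriers in minimax submatrix detection. *Annals of Statistics* 43.

Nagda, A., and Raghavendra, P. 2025. On optimal distinguishers for planted clique. In *FOCS*.

Neyshabur, B., and Panigrahy, R. 2013. Sparse matrix factorization. *arXiv:1311.3315*.

Ordentlich, O., and Polyanskiy, Y. 2024. Optimal quantization for matrix multiplication. *arXiv:2410.13780*.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Vaikuntanathan, V., and Zamir, O. 2025. Improving algorithmic efficiency using cryptography. *arXiv preprint*.

Vogels, T.; Karimireddy, S. P.; and Jaggi, M. 2019. PowerSGD: Practical low-rank gradient compression for distributed optimization. In *NeurIPS*.

Wang, H., et al. 2018. ATOMO: Communication-efficient learning via atomic sparsification. In *NeurIPS*.

Xie, P., et al. 2016. Lighter-communication distributed machine learning via sufficient factor broadcasting. In *UAI*.

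Yao, A. C. 1982. Theory and applications of trapdoor functions. In *FOCS*.

## Supplementary Document

Circuits read a clipped fixed-point representation of their input with polynomially many bits. We describe reductions in exact arithmetic. Every matrix they feed to a circuit contains Gaussian noise of variance at least $n^{-O(1)}$ per entry. Running them with sufficiently many bits, still polynomially many, therefore changes the bits that are read only with probability $n^{-\omega(1)}$. In the same way, fixed real parameters and fixed matrices may be hard-wired.

### A. Proof of Lemma 1

Send the support of each signal. Quantize its nonzero entries with independent subtractive dither, using a step equal to the scale factor divided by $K=\lceil\sqrt{n/\varepsilon}\rceil$. The scale factor of $\boldsymbol\delta$ is at most $2\|\boldsymbol\delta\|_\infty$. The quantized signal is unbiased, with variance at most $4n\|\boldsymbol\delta\|^2/(12K^2)\le\varepsilon\|\boldsymbol\delta\|^2/3$, and likewise for $\boldsymbol x$. By independence, the estimate of $\boldsymbol G$ is unbiased with variance at most $((1+\varepsilon/3)^2-1)V\le\varepsilon V$. Each nonzero entry costs $O(\log(n/\varepsilon))$ bits.

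In the signal model, $\|\boldsymbol u\|^2\|\boldsymbol v\|^2/s^2\to1$ in $L^1$. The law of large numbers for $\theta_k^2$ then gives $V/(\nu n^2)\to1$ in probability. Next,

$$\|\boldsymbol G\|^2-V=2\sum_{k<k'}\theta_k\theta_{k'}\langle\boldsymbol u_k,\boldsymbol u_{k'}\rangle\langle\boldsymbol v_k,\boldsymbol v_{k'}\rangle .$$

Given the scales, these terms are orthogonal by sign symmetry, and $\mathbb E\langle\boldsymbol u_k,\boldsymbol u_{k'}\rangle^2=s^2/n$. The conditional second moment is at most $2(\sum\theta_k^2)^2s^4/n^2$. Hence $\|\boldsymbol G\|^2/(\nu n^2)\to1$ in probability. In both observation models it follows that

$$\|\boldsymbol Y-\boldsymbol G\|/\|\boldsymbol G\|\to0\quad\text{in probability}.\tag{1}$$

With probability tending to one, every signal has at most $2s$ nonzero entries. Taking $\varepsilon=1/n$ proves the claim for ISGQ.

An unrestricted direct encoder draws signals from their conditional law given $\boldsymbol Y$ and applies ISGQ to them. The pair $(\boldsymbol Y,\widehat{\boldsymbol G})$ has the same law as with the true signals. By (1), this scheme also attains distortion $0$. ∎

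### B. Proof of Lemma 3

We use two published inequalities.

- *Reverse hypercontractivity* (Borell 1982). Let $\boldsymbol Z_1$ and $\boldsymbol Z'$ be independent standard Gaussian vectors and $\boldsymbol Z_2=\frac12\boldsymbol Z_1+\frac{\sqrt3}2\boldsymbol Z'$. For $F,H\ge0$,
$$\mathbb E[F(\boldsymbol Z_1)H(\boldsymbol Z_2)]\ge\big(\mathbb E\sqrt{F(\boldsymbol Z_1)}\big)^2\big(\mathbb E\sqrt{H(\boldsymbol Z_2)}\big)^2 .$$
- *Matrix Bernstein* (Tropp 2012). Let $\boldsymbol B_i$ be independent centered $n\times n$ matrices of operator norm at most $1$. Suppose $\sum\mathbb E\boldsymbol B_i\boldsymbol B_i^{\mathsf T}$ and $\sum\mathbb E\boldsymbol B_i^{\mathsf T}\boldsymbol B_i$ have operator norm at most $w$. Then
$$\mathbb P\Big(\big\|\textstyle\sum\boldsymbol B_i\big\|_{\rm op}\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{w+x/3}\Big).$$

Put $q_1=3q+7$ and $\xi=n^{-q_1}$. Choose $d\ge2$ with $\gamma(2d+1)>4q_1+4$.

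**Claim.** *For all large $n$ and every test of size at most $n^C$, the following holds. If $a_1,\dots,a_{2d+2}\in[-a_0,a_0]$, $\sum|w_i|\le1$, and $\sum_iw_ia_i^j=0$ for $0\le j\le2d$, then $|\sum_iw_i\varphi(a_i)|\le\xi$.*

Suppose the claim fails for infinitely many $n$. For these $n$ we construct a polynomial-size circuit that contradicts PC. Set

$$t=\big\lceil n^{-\gamma/4}\min\{s,\sqrt n\}\big\rceil,\qquad \mu=\frac1{\ln n},\qquad \varrho=\sqrt{s/t}\,\ln^2n,\qquad \Theta=\frac{\mu}{2\varrho^2}.$$

Then $t\to\infty$, and for large $n$ we have $t\le s$ and $a_0/\Theta\le n^{-\gamma/2}$.

*Step 1: a test with very few false alarms.* Let $U_\rho f(\boldsymbol y)=\mathbb Ef(\rho\boldsymbol y+\sqrt{1-\rho^2}\,\boldsymbol Z')$, and define

$$g=\sum_iw_iU_{a_i/\Theta}f .$$

Then $|g|\le1$ and $\mathbb Eg(\boldsymbol Z+\Theta\boldsymbol u\boldsymbol v^{\mathsf T})=\sum w_i\varphi(a_i)$. Therefore $|g(\boldsymbol Z+\Theta\boldsymbol u\boldsymbol v^{\mathsf T})|\ge\xi/2$ with probability at least $\xi/2$.

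The operator $U_\rho$ multiplies the Hermite component of degree $j$ by $\rho^j$. So the components of $g$ of degree at most $2d$ vanish, and

$$\mathbb Eg(\boldsymbol Z)^2\le n^{-\gamma(2d+1)} .$$

Let $T_1$ estimate $g$ at its input by sampling, to within $\xi/8$ with failure probability $2^{-n}$. It accepts if the estimate has absolute value at least $3\xi/8$. Then $T_1$ accepts $\boldsymbol Z+\Theta\boldsymbol u\boldsymbol v^{\mathsf T}$ with probability at least $\xi/3$. By Chebyshev's inequality, it accepts $\boldsymbol Z$ with probability at most

$$\zeta=16\xi^{-2}n^{-\gamma(2d+1)}+2^{-n}.$$

*Step 2: from a fixed submatrix to random signals.* On input $\boldsymbol y$, the test $T_2$ draws integers $t_1,t_2$ uniformly from $[t,4t]$. For $i=1,2$ it draws an $n\times n$ matrix $\boldsymbol P_i$ whose entries are independent differences of two independent $\mathrm{Poisson}(p/(2t_i))$ variables. It rejects if either matrix has operator norm above $\varrho$. Otherwise it runs $T_1$ on

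$$\varrho^{-2}\boldsymbol P_1\boldsymbol y\boldsymbol P_2^{\mathsf T}+\boldsymbol N,$$

where $\boldsymbol N$ is centered Gaussian with covariance $\boldsymbol I-\varrho^{-4}(\boldsymbol P_1\boldsymbol P_1^{\mathsf T})\otimes(\boldsymbol P_2\boldsymbol P_2^{\mathsf T})$. Given the $\boldsymbol P_i$, this map sends a standard Gaussian matrix to a standard Gaussian matrix. Thus $T_2$ accepts $\boldsymbol Z$ with probability at most $\zeta$.

Each $\boldsymbol P_i$ is a sum of $\mathrm{Poisson}(ns/t_i)$ independent uniformly placed matrices $\pm\boldsymbol e_j\boldsymbol e_{j'}^{\mathsf T}$. Their number is at most $2ns/t$ except with probability $e^{-\Omega(n)}$. Matrix Bernstein with $w=2s/t$ shows that the norm check fails with probability $n^{-\omega(1)}$.

Now fix sets $I,J$ with sizes in $[t,4t]$. The event $(t_1,t_2)=(|I|,|J|)$ has probability at least $1/n$. Given this event, $\boldsymbol P_1\boldsymbol 1_I$ and $\boldsymbol P_2\boldsymbol 1_J$ are independent sparse signals, by additivity of Poisson variables. Hence $T_2$ accepts $\boldsymbol Z+\frac\mu2\boldsymbol 1_I\boldsymbol 1_J^{\mathsf T}$ with probability at least $\xi_2=\xi/(4n)$.

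*Step 3: amplification.* On input $\boldsymbol y$, the test $T_3$ runs $T_2$ on $\frac12\boldsymbol y+\frac{\sqrt3}2\boldsymbol Z'$. It does so $\lceil n^2/\xi_2^2\rceil$ times with fresh randomness, and accepts if any run accepts. By the union bound and the choice of $d$, it accepts $\boldsymbol Z$ with probability $O(n^{4+2q_1}\zeta)=o(1)$.

Let $H(\boldsymbol z)$ be the probability that $T_2$ accepts $\boldsymbol z+\frac\mu2\boldsymbol 1_I\boldsymbol 1_J^{\mathsf T}$. On input $\boldsymbol Z+\mu\boldsymbol 1_I\boldsymbol 1_J^{\mathsf T}$, each run accepts with conditional probability $U_{1/2}H(\boldsymbol Z)$. Let $\mathcal E$ be the event that this is below $\xi_2^2/n$. Since $\sqrt H\ge H$, reverse hypercontractivity gives

$$\mathbb P(\mathcal E)\,\xi_2^2/n\ \ge\ \mathbb E\big[\boldsymbol 1_{\mathcal E}\,U_{1/2}H(\boldsymbol Z)\big]\ \ge\ \mathbb P(\mathcal E)^2\xi_2^2 .$$

So $\mathbb P(\mathcal E)\le1/n$, and $T_3$ accepts this input with probability at least $1-1/n-e^{-n}$.

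*Step 4: from graphs to Gaussians.* Take a planted clique instance on $2n$ vertices with clique size $4t\le(2n)^{1/2-\gamma/8}$. Keep the $n\times n$ adjacency block between the two halves. In the planted case, the clique meets the halves in sets $I,J$, whose sizes lie in $[t,4t]$ with probability $1-o(1)$. Given $I,J$, the block equals $1$ on $I\times J$ and consists of independent fair bits elsewhere.

Let $\phi_x$ be the density of $\mathcal N(x,1)$. On $|z|\le\frac12\ln n$ we have $\phi_\mu\le e^{1/2}\phi_0<2\phi_0$. Replace each $1$ by a draw with density proportional to $\phi_\mu$ on this interval. Replace each $0$ by a draw with density proportional to $2\phi_0-\phi_\mu$ on it. Up to total variation $e^{-\Omega(\ln^2n)}$, a $1$ becomes $\mathcal N(\mu,1)$ and a fair bit becomes $\mathcal N(0,1)$.

The resulting matrix is within total variation $o(1)$ of $\boldsymbol Z$ in the null case, and of $\boldsymbol Z+\mu\boldsymbol 1_I\boldsymbol 1_J^{\mathsf T}$ in the planted case. Applying $T_3$ makes both error probabilities tend to zero. This contradicts PC and proves the claim.

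*Step 5: interpolation.* Let $Q$ interpolate $\varphi$ at $2d+1$ equally spaced points from $-a_0$ to $a_0$. The function $\varphi$ is even because $\boldsymbol u$ is symmetric, so $Q$ is even. Put $e=\varphi-Q$.

For $|a|\le a_0$, the value $e(a)$ is a combination of $2d+2$ values of $\varphi$. Its coefficients have total size $O_d(1)$, and it annihilates polynomials of degree at most $2d$. The claim gives $|e(a)|=O_d(n^{-q_1})$, which is the first bound.

Differentiating the Gaussian density four times gives $|\varphi^{(4)}|\le\sqrt{24}\,\mathbb E\|\boldsymbol u\|^4\|\boldsymbol v\|^4=O(n^4)$. On $[-a_0,a_0]$ we also have $|Q^{(4)}|=O_d(a_0^{-4})=O_d(n^4)$. A central second difference with step $x=n^{-q-3}\le a_0$ now yields

$$|e''(0)|\le\frac{4\sup|e|}{x^2}+\frac{x^2}{12}\sup|e^{(4)}|=O_d(n^{-q-1}).\qquad∎$$

### C. Proof of Lemma 4

For $r\in[0,1]$, put $\lambda_r=\lambda-r\omega\ge0$ and $\tau_r^2=\tau^2+rp^2m_1(\omega)$. Write $\boldsymbol Y(\lambda_r,\tau_r)=\tau\boldsymbol Z+\boldsymbol M_r$, with $\boldsymbol M_r$ independent of $\boldsymbol Z$. For a fixed matrix $\boldsymbol M$, define

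$$F(\boldsymbol M)=\mathbb Ef(\tau\boldsymbol Z+\boldsymbol M),\qquad\varphi_{\boldsymbol M}(a)=\mathbb EF(\boldsymbol M+\tau a\,\boldsymbol u\boldsymbol v^{\mathsf T}).$$

The function $F$ is smooth with bounded derivatives. The entries of $\boldsymbol u\boldsymbol v^{\mathsf T}$ are centered and uncorrelated, with variance $p^2$. Hence $\varphi_{\boldsymbol M}''(0)=\tau^2p^2\operatorname{tr}\nabla^2F(\boldsymbol M)$.

Differentiating in the Gaussian variance and in the Poisson intensity gives $\frac{d}{dr}\mathbb EF(\boldsymbol M_r)=\mathbb E\,\Lambda(\varphi_{\boldsymbol M_r})$, where

$$\Lambda(\varphi)=\frac{m_1(\omega)}{2\tau^2}\varphi''(0)-\int\big(\varphi(\theta/\tau)-\varphi(0)\big)\,d\omega(\theta).$$

The moment conditions imply $\Lambda(Q)=0$ for every even polynomial $Q$ of degree at most $2d$.

For each fixed $\boldsymbol M$, the map $\boldsymbol z\mapsto f(\tau\boldsymbol z+\boldsymbol M)$ is a test, with a polynomial size bound that does not depend on $\boldsymbol M$. So Lemma 3 applies to $\varphi_{\boldsymbol M}$. Since $m_1(\omega)/\tau^2\le a_0^2\|\omega\|\le\|\omega\|$, we get $|\Lambda(\varphi_{\boldsymbol M})|\le3\|\omega\|n^{-q}$. Integrating over $r$ completes the proof. ∎

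### D. Proof of Theorem 2

**P1.** If $\ell<1$, take the best approximation of $\boldsymbol Y$ of rank at most $L$. If $\ell+2\sigma<2$, keep its $\lceil4Ls^2\rceil$ largest entries in absolute value. With probability tending to one, $\boldsymbol G$ belongs to the approximating class, so the result is within $2\|\boldsymbol Y-\boldsymbol G\|$ of $\boldsymbol G$. Sending it to relative accuracy $1/n$ costs $O(Ln\log n)$ or $O(Ls^2\log n)$ bits, respectively. This is $o(n^2)$, and (1) gives distortion $0$.

**P2 and the lower bound in P3, noisy model.** Here $0<\kappa<\sigma<1$. Use Lemmas 3 and 4 with $\gamma=\kappa/5$ and $q=2\ell$. By the definition of $\kappa$,

$$a_0^2Lp^2=(1+o(1))\,n^{\kappa-2\gamma}.\tag{2}$$

Let $\lambda_0=Lh(\theta)\,d\theta$. Then $\boldsymbol Y(\lambda_0,\eta)$ is the observation for a batch of $\mathrm{Poisson}(L)$ samples. Every application of Lemma 4 preserves $\tau^2+p^2m_1(\lambda)$, whose initial value is $\eta^2+\nu$.

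Let $\pi_z$ be the uniform law on $[z,2z]$. Its moments are $m_j(\pi_z)=\chi_jz^{2j}$, with constants $\chi_j\ge1$.

*Step 1: growing the noise.* Let $\Pi(x)=\sum_{i=0}^{d-1}w_ix^i$ be a positive multiple of $\prod_{j=2}^d(4^j-x)$, scaled so that all $|w_i|\le1$. Then $\Pi(4)>0$. Put $z_r=2^{-rd}$ and $r_*=\lfloor(b/d)\log_2n\rfloor$. For $1\le r\le r_*$, define

$$\omega_r=\frac{c_0}4Lz_r^{\beta}\sum_{i=0}^{d-1}w_i\,\pi_{2^iz_r}.$$

This measure is supported on $[z_r,z_{r-1}]\subset(0,1]$. The density of $\pi_z$ is at most $2/\theta$, so A1 gives $|\omega_r|\le\lambda_0/2$. Its moments are

$$m_j(\omega_r)=\frac{c_0}4L\chi_j\,z_r^{\beta+2j}\,\Pi(4^j).$$

They vanish for $2\le j\le d$, and $m_1(\omega_r)=c_1Lz_r^{\beta+2}$ for a constant $c_1>0$.

Starting from $(\lambda_0,\eta)$, apply Lemma 4 with $\omega_{r_*},\dots,\omega_1$ in this order. Their supports overlap only at endpoints, so the intensity stays between $\lambda_0/2$ and $3\lambda_0/2$. It remains to check that $a_0\tau\ge z_{r-1}$ when $\omega_r$ is used.

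At the start, (2) gives

$$a_0^2\eta^2=\Omega(n^{\kappa-2\gamma-2b})\ge16^dn^{-2b}\ge z_{r_*-1}^2 .$$

After $\omega_r$ has been used, $\tau^2\ge c_1Lp^2z_r^{\beta+2}$. Also $z_r^\beta\ge n^{-b\beta}\ge n^{-\kappa/2}$. Uniformly in $r$, for large $n$,

$$a_0^2\tau^2=\Omega(n^{\kappa/10})\,z_r^2\ge16^dz_r^2=z_{r-2}^2 ,$$

which is the condition for the next application.

We end with a pair $(\lambda_1,\tau_1)$ such that $\tau_1^2\ge c\nu$, for a constant $c>0$ that depends only on the model. Moreover $a_0\tau_1\to\infty$, and $\lambda_1=\lambda_0$ on $(1,\infty)$.

*Step 2: converting the rest, under A2.* Fix $\varepsilon>0$. Choose a constant $K\ge1$ with $\mathbb E[\theta^2\boldsymbol 1_{\theta>K}]\le\varepsilon\,\mathbb E\theta^2$, and let $\bar\lambda$ be the restriction of $\lambda_1$ to $(0,K]$. For a constant $K'>K$, set

$$\omega=\bar\lambda-L\sum_{i=0}^{d-2}y_i\,\pi_{2^iK'}.$$

The conditions $m_j(\omega)=0$ for $2\le j\le d$ read

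$$\sum_{i=0}^{d-2}y_i4^{ij}=\frac{m_j(\bar\lambda)}{L\chi_jK'^{2j}} .$$

This is a fixed invertible Vandermonde system. Its right-hand sides lie in $[0,2(K/K')^4]$, so $|y_i|=O_d((K/K')^4)$.

The density of $\sum y_i\pi_{2^iK'}$ is therefore $O_d(K^4K'^{-5})$ in absolute value. On its support, A2 gives $h\ge c_0(2^dK')^{-1-\alpha}$. Since $\alpha<4$, the first quantity is smaller than the second once $K'$ is large. For large $K'$ we also have

$$m_1(\omega)\ge\tfrac12L\,\mathbb E[\theta^2\boldsymbol 1_{\theta\le K}]-O_d(LK^4/K'^2)\ge0 .$$

Thus $\lambda_2=\lambda_1-\omega$ vanishes on $(0,K]$ and lies between $0$ and $2\lambda_0$ elsewhere. The support of $\omega$ is bounded and $a_0\tau_1\to\infty$, so Lemma 4 applies. The new noise variance is

$$\tau_2^2=\eta^2+\nu-p^2m_1(\lambda_2)\ge(1-2\varepsilon)\nu .$$

*Step 3: counting.* Let $\boldsymbol Y^*=\tau\boldsymbol Z+\boldsymbol M$ be the final matrix, with $\boldsymbol M$ independent of $\boldsymbol Z$. Then $\tau^2\ge c'\nu$, where $c'=c$ after Step 1 and $c'=1-2\varepsilon$ after Step 2. We used Lemma 4 $O(\log n)$ times, always with $\|\omega\|\le2L$. So every polynomial-size test satisfies

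$$|\mathbb Ef(\boldsymbol Y(\lambda_0,\eta))-\mathbb Ef(\boldsymbol Y^*)|=O(Ln^{-2\ell}\log n).\tag{3}$$

Fix an efficient scheme with at most $Rn^2$ bits, and a constant $0<D'<c'2^{-2R}$. Let $f$ encode and decode its input, and accept if the reconstruction is within squared distance $D'\nu n^2$ of the input. It rejects inputs outside the clipping range.

Condition on $\boldsymbol M$ and on the decoder's randomness. There are at most $2^{Rn^2+1}$ reconstructions. Acceptance of $\boldsymbol Y^*$ puts $\boldsymbol Z$ in a union of that many balls of squared radius $n^2D'/c'$. Each ball has volume at most $(2\pi eD'/c')^{n^2/2}$. Where $\|\boldsymbol Z\|^2\ge(1-x)n^2$, the Gaussian density is at most $(2\pi e^{1-x})^{-n^2/2}$. For a small enough constant $x>0$,

$$\mathbb Ef(\boldsymbol Y^*)\le\mathbb P\big(\|\boldsymbol Z\|^2<(1-x)n^2\big)+2\big(2^{2R}e^xD'/c'\big)^{n^2/2}=e^{-\Omega(n^2)} .$$

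A $\mathrm{Poisson}(L)$ variable equals $L$ with probability at least $1/(e\sqrt L)$. By (3), for the batch of exactly $L$ samples,

$$\mathbb Ef(\boldsymbol Y)\le e\sqrt L\;\mathbb Ef(\boldsymbol Y(\lambda_0,\eta))=O(n^{-\ell/2}\log n)\to0 .$$

By (1) and Lemma 1, $\mathbb P(\|\widehat{\boldsymbol G}-\boldsymbol G\|^2\le D\|\boldsymbol G\|^2)\to0$ for every $D<D'$. Since $D'$ and $\varepsilon$ were arbitrary, both lower bounds follow.

**The rounded model.** Put $\eta'=n^{-3}\eta$. The noisy result applies at accuracy $\eta'$, because $\beta\le\kappa/(2(b+3))$. A scheme for rounded inputs gives a scheme for $\boldsymbol G+\eta'\boldsymbol Z$ by rounding first. So it suffices to show that $\boldsymbol G$ and $\boldsymbol G+\eta'\boldsymbol Z$ round to the same matrix with probability tending to one.

By A1, the law of $\theta$ is a mixture in which the uniform law on $[1/2,1]$ has positive weight. Fix an entry $(i,j)$. Except with probability $e^{-\Omega(Lp^2)}=n^{-\omega(1)}$, some sample has $u_{k,i}=v_{k,j}=1$ and a scale drawn from this component. Given everything except the value of the first such scale, $G_{ij}$ is uniform on an interval of length $1/2$.

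The probability that $G_{ij}$ is within $x=\eta'\ln n$ of a rounding boundary is therefore $O(x/\eta+x)+n^{-\omega(1)}$. Since $\eta\le\sqrt\nu=O(\sqrt n)$, this is $o(n^{-2})$. Also $\mathbb P(|Z_{ij}|>\ln n)=n^{-\omega(1)}$. A union bound over the entries finishes the argument.

**The upper bound in P3.** Fix $\varepsilon>0$. Shannon's source coding theorem gives a codebook of fixed block length and rate below $R$ whose mean squared error per coordinate on standard Gaussian data is at most $2^{-2R}+\varepsilon$.

Rotate $\boldsymbol Y/\sqrt\nu$ by a shared uniformly random orthogonal map of $\mathbb R^{n^2}$, and quantize the result block by block. The decoder undoes the rotation and scaling. This takes polynomial time. Since $\|\boldsymbol Y\|^2/(\nu n^2)\to1$, the rotated vector can be coupled with a standard Gaussian vector at distance $o(n)$ in probability. Distance to the product codebook is $1$-Lipschitz. The law of large numbers and (1) then give distortion at most $2^{-2R}+\varepsilon$. ∎

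### E. Proofs of Theorem 5 and Corollary 6

**Theorem 5.** Let $\|\cdot\|_*$ be the nuclear norm and $\|\cdot\|_1$ the entrywise $\ell_1$ norm. Define

$$\Gamma=\min_{\boldsymbol G_1+\boldsymbol G_2=\boldsymbol G}\ \sqrt n\,\|\boldsymbol G_1\|_*+\|\boldsymbol G_2\|_1 .$$

Consider any factorization in which $\boldsymbol\delta_k$ and $\boldsymbol x_k$ have $s_k$ and $s_k'$ nonzero entries, with $\sum(s_k+s_k')\le S$. Put term $k$ in $\boldsymbol G_1$ if $s_ks_k'>n$, and in $\boldsymbol G_2$ otherwise. We have $\min\{n,s_ks_k'\}\le\sqrt n\,(s_k+s_k')/2$, so Cauchy–Schwarz gives

$$\Gamma^2\le\Big(\sum_k\sqrt{\min\{n,s_ks_k'\}}\,\|\boldsymbol\delta_k\|\|\boldsymbol x_k\|\Big)^2\le\tfrac12\sqrt n\,SV .$$

The encoder solves this convex program to within a factor of two. If $S<\sqrt n$, it simply takes $\boldsymbol G_1=\boldsymbol 0$, which is the decomposition used in the bound. Let $K=\lceil C\sqrt nS/\varepsilon\rceil$ for a large absolute constant $C$.

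To estimate $\boldsymbol G_2$, average $K$ independent draws of $\|\boldsymbol G_2\|_1\operatorname{sign}((G_2)_{ij})\,\boldsymbol e_i\boldsymbol e_j^{\mathsf T}$, choosing $(i,j)$ with probability proportional to $|(G_2)_{ij}|$. This is unbiased, with variance at most $\|\boldsymbol G_2\|_1^2/K$.

To estimate $\boldsymbol G_1$, draw $\lceil K/n\rceil$ singular pairs with probabilities proportional to the singular values. Quantize each pair as in Lemma 1 with $\varepsilon=1$, multiply its outer product by $\|\boldsymbol G_1\|_*$, and average. This is unbiased, with variance at most $2n\|\boldsymbol G_1\|_*^2/K$.

Both norms may be rounded up to powers of two, by drawing the zero matrix with the remaining probability. This preserves unbiasedness and changes only constants. The total variance is $O(\sqrt nSV/K)\le\varepsilon V$. Whenever $\boldsymbol G_1$ is used we have $K\ge n$, so the message has $O(K\log n)$ bits. ∎

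**Corollary 6.** We have $\mathcal L(\boldsymbol W)-\min\mathcal L=\frac12\|\boldsymbol W+\boldsymbol G\|^2$. The server has no data, so with shared randomness the worker can simulate it and send all its messages at once. This is an efficient direct scheme with $\widehat{\boldsymbol G}=-\boldsymbol W$. An algorithm as in the second statement also gives one: send the nonzero entries of $\boldsymbol\Delta'$ and $\boldsymbol X'$, and multiply at the decoder.

Both schemes use $o(n^2)$ bits. Apply P3 with $R$ so small that $D<2^{-2R}$. The claim for ISGQ follows from Lemma 1. ∎
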